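# Utility-Optimized Local Privacy Mechanisms for Reversible Markov Traces without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

ULDP (Utility-optimized Local Differential Privacy) lets a user disclose non-sensitive data exactly while her sensitive data remain deniable. Its guarantee presumes independent data. On a location trace, the disclosed points can betray the hidden ones.

We show that exact disclosure survives temporal correlation of any strength, provided that the trace comes from a stationary, reversible, continuous-time Markov chain. We give a mechanism that blanks some time windows and publishes the rest unchanged. For every time $t$ and every value $s$ in the sensitive set $\mathcal X_S$, it protects the fact "the user was at $s$ at time $t$" with a one-sided $(\epsilon,\delta)$ Pufferfish guarantee. It does not know the chain. It needs only lower bounds on the probabilities and mean holding times of the sensitive values.

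When the probability bounds are exact, the sensitive values are rare, and $\delta$ is small, the expected blanked fraction is
$$O\big(\min\{1,\ |\mathcal X_S|\,e^{-\epsilon}\sqrt{\ln(1/\delta)}\}\big),$$
whatever the mixing time and the number of non-sensitive values. For long traces with enough non-sensitive values, we prove a matching lower bound for all mechanisms that do not know the chain. We also prove that neither reversibility nor one-sidedness can be dropped.

## 1 Introduction

LDP (Local Differential Privacy) protects every value of a user's datum, including values that she would be happy to disclose. Murakami and Kawamoto [13] introduced *ULDP* to avoid this waste. Their *uRR (utility-optimized randomized response)*, which extends Mangat's method [9], publishes a non-sensitive datum exactly except with probability about $|\mathcal X_S|e^{-\epsilon}$. When few values are sensitive and $\epsilon$ is large, almost all data reach the collector untouched.

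Their leading application is location data, and the first limitation they list is correlation. A user who is seen walking toward a hospital, disappears, and is then seen walking away has hidden little. Running uRR on each point does not repair this. With frequent sampling, some points of every non-sensitive stretch are published, and the long gaps mark the sensitive visits. Dividing the budget among the points leaves almost nothing published. They suggest combining ULDP with Pufferfish privacy [8], and leave this open.

This raises a basic question: *can most of a correlated trace be published exactly while every sensitive point in it is protected?* One might expect that each gap must be long enough for the trace to forget its past. We show that, for reversible traces, this is not necessary.

**Related work.** For independent data, the optimal estimation error under ULDP is known in order [1] and in its leading constant [20]. One-sided DP [5] is a counterpart in the centralized model.

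For Markov data, the Markov quilt mechanism [15] provides Pufferfish privacy for aggregate queries, with noise that grows with the mixing time. Other mechanisms perturb the trace itself [3, 11, 17].

Closer to our question are mechanisms that either publish or erase each record. Those in [10, 18, 19] protect positions fixed in advance, for a known chain. The closest problem formulation is MaskIt [7], which suppresses records so as to limit the increase in the adversary's belief in any sensitive state at any time. It also uses the chain. To our knowledge, no earlier work protects the sensitive states at all times with a nontrivial bound on the suppressed fraction that is uniform over slowly mixing chains.

**Our contributions.** We combine ULDP and Pufferfish privacy into a notion called *PULDP*. We study it for stationary, reversible, continuous-time chains, possibly with latent states, under the three conditions on sensitive values in Section 2.1.

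- We propose the *utility-optimized window mechanism (uWIN)* and prove that it provides PULDP for all such chains at once (Theorem 1). When the probabilities of the sensitive values are known, its suppression rate is within a square root of a logarithm of that of uRR on independent data (Theorem 2).
- We prove that this rate is optimal up to an absolute constant among mechanisms that do not know the chain (Theorem 3 and Corollary 1). This holds for rare sensitive values, small $\delta$, long traces, and enough non-sensitive values.
- We show that almost nothing can be published if the guarantee is two-sided, or for certain irreversible chains (Propositions 1 and 2). For one known reversible chain with rare sensitive values, we also obtain $\delta=0$ (Proposition 3).

Our main tool is an inequality which says that a reversible chain is a poor clock, even when some noisy measurements of its path are available (Lemma 1). Proofs are in the appendices.

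**Cautions and limitations.** The secrets are the individual values $X_t$. A gap may still reveal that some sensitive visit took place in a long interval. We do not treat adversaries with further observations of the same trace, correlation among users, or general discrete-time chains. Reversibility excludes strongly periodic routines.

The mechanism reads the whole trace before it publishes. Its bound is useful only when $e^\epsilon$ is large compared with $|\mathcal X_S|$. The results are theoretical, and we have optimized neither the constants nor the running time.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X$ be a finite set of personal data, divided into a nonempty sensitive part $\mathcal X_S$ and a non-sensitive part $\mathcal X_N$. A user holds a trace $X=(X_t)_{0\le t\le T}$, where $T\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

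A *model* consists of a stationary continuous-time Markov chain $(Z_t)_{t\in\mathbb R}$ on a finite set $\mathcal Z$, with right-continuous paths, and a map $\varphi:\mathcal Z\to\mathcal X$. The trace is $X_t=\varphi(Z_t)$. We write $\pi>0$ for the distribution of $Z_t$ and $\mathbf p$ for that of $X_t$. The model is *reversible* if its jump rates satisfy $\pi(z)R(z,z')=\pi(z')R(z',z)$. An example is a random walk on any weighted undirected road network, with any mean holding times.

Fix public numbers $p_s\in(0,1)$ for $s\in\mathcal X_S$ and an integer $d\ge1$. Put $p_{\min}=\min_s p_s$. Let $\mathcal M$ be the class of all reversible models such that, for each $s\in\mathcal X_S$:

- **(M1)** $\mathbf p(s)\ge p_s$;
- **(M2)** $|\varphi^{-1}(s)|\le d$;
- **(M3)** from each state of $\varphi^{-1}(s)$, the chain leaves $\varphi^{-1}(s)$ at rate at most $1$.

Let $\mathcal M_=$ be the subclass with equality in (M1). Condition (M3) fixes the unit of time. For an ordinary Markov chain on $\mathcal X$, (M2) holds with $d=1$. Nothing is assumed about $|\mathcal Z|$, the spectral gap, or irreducibility.

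### 2.2 Privacy Measures

A ULDP mechanism [13] has two types of outputs. An *invertible* output identifies a non-sensitive input. A *protected* output has probabilities within a factor $e^\epsilon$ of each other under any two inputs. Hence no output can favor a sensitive input over another input by more than $e^\epsilon$.

Pufferfish privacy [8] compares the distributions of the output conditioned on two statements about the data. The comparison must hold for every data distribution in a given class, so it accounts for what correlation reveals.

### 2.3 Utility Measures

We consider randomized mechanisms that map $X$ to a trace $Y$ with $Y_t\in\{X_t,\bot\}$ for all $t$. The *suppression rate* under a model is
$$\mathrm{SR}=\frac1T\int_0^T\Pr(Y_t=\bot)\,dt .$$

As a benchmark, uRR gives a non-sensitive datum a protected output with probability $|\mathcal X_S|/(|\mathcal X_S|+e^\epsilon-1)$. On independent data it therefore withholds a fraction of order
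$$\min\{1,\ |\mathcal X_S|e^{-\epsilon}+\mathbf p(\mathcal X_S)\}.\tag{1}$$

## 3 Pufferfish ULDP (PULDP)

### 3.1 Definition

**Definition 1 ($(\epsilon,\delta)$-PULDP).** A mechanism provides $(\epsilon,\delta)$-PULDP for a class of models if it has the following properties.

1. For all $t$, we have $Y_t\in\{X_t,\bot\}$, and $Y_t=\bot$ whenever $X_t\in\mathcal X_S$.
2. For every model in the class, every $t\in[0,T]$, every $s\in\mathcal X_S$ with $0<\mathbf p(s)<1$, and every measurable set $\mathcal E$ of outputs,
$$\Pr(Y\in\mathcal E\mid X_t=s)\le e^\epsilon\Pr(Y\in\mathcal E\mid X_t\ne s)+\delta.\tag{2}$$

The adversary in (2) knows the model and sees the entire published trace. When $\delta=0$, her odds for $X_t=s$ grow by a factor of at most $e^\epsilon$. As in ULDP, they may drop to zero. Unlike ULDP, (2) compares $s$ with its complement and not with each other value separately, since a published trace does reveal the user's general whereabouts.

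### 3.2 Basic Properties of PULDP

Inequality (2) is preserved by any post-processing, such as sampling $Y$ at discrete times. The next two statements explain the form of our results.

**Proposition 1 (One-sidedness is needed).** *If a PULDP mechanism also satisfies (2) with the two conditions exchanged, then $\mathrm{SR}\ge1-\delta$ on every model of the class in which some sensitive value has positive probability.*

**Proposition 2 (Reversibility is needed).** *Let $\mathcal X_S=\{s\}$, $e^\epsilon p_s\le\frac12$, $T\ge4/p_s$, and $0<\delta\le\frac14$. If $|\mathcal X_N|$ is large enough, there is a model that meets every requirement of $\mathcal M_=$ except reversibility, and for which every $(\epsilon,\delta)$-PULDP mechanism has $\mathrm{SR}\ge1-11\sqrt\delta$.*

## 4 Utility-Optimized Window Mechanism

### 4.1 Definition

The mechanism measures, at every time scale, how much of each interval the user spends at sensitive values. Where this amount is large, it blanks a window of that scale. The measurements are smooth and noisy, so that the choice of windows does not itself reveal the time of a visit.

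Let $\epsilon\ge0$ and $0<\delta\le\frac12$. Put $L_j=2^j\delta/8$, and let $J$ be the least integer with $L_J\ge T$. Define
$$m=\left\lceil\ln\frac{4d(J+1)}{\delta\,p_{\min}}\right\rceil,\qquad
\beta_s=\frac{e^\epsilon p_s}{1-p_s+e^\epsilon p_s},\qquad
w(s)=\frac{Km^{3/2}}{\beta_s}\quad(s\in\mathcal X_S).$$
Set $w=0$ on $\mathcal X_N$. Here $K\ge100$ is a sufficiently large absolute constant.

A *cell of level* $j\in\{0,\dots,J\}$ is a pair $\alpha=(c_\alpha,L_\alpha)$, where $L_\alpha=L_j$ and $c_\alpha$ is a multiple of $L_j$ in $[0,T]$. Its kernel and window are
$$k_\alpha(u)=\frac{L_\alpha^3}{(L_\alpha^2+(u-c_\alpha)^2)^2},\qquad I_\alpha=[c_\alpha-6L_\alpha,\ c_\alpha+6L_\alpha].$$

**Definition 2 (uWIN).** Given $X$, the mechanism proceeds as follows.

1. For each cell $\alpha$, draw an independent Poisson variable $N_\alpha$ with mean $\lambda_\alpha=\int_0^Tw(X_u)k_\alpha(u)\,du$. Call the cell and its window *active* if $N_\alpha\ge m$.
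2. Toss a coin that shows heads with probability $e^{-\epsilon}$. If it shows heads, or if an active window contains $0$ or $T$, output the entirely blank trace $\boldsymbol\bot$.
3. Otherwise, set $Y_t=\bot$ if $t$ lies in an active window or $X_t\in\mathcal X_S$. Set $Y_t=X_t$ for all other $t$.

The coin is Mangat's device [9], applied to the event that the whole trace must be withheld.

### 4.2 Privacy Properties

**Theorem 1.** *The uWIN provides $(\epsilon,\delta)$-PULDP for $\mathcal M$.*

We outline the proof. Fix $t$, and let $L$ be the largest scale at which the cell at $t$ is active. We give the adversary the whole latent path outside $[t-L,t+L]$, together with all counts that can affect $Y$.

The next larger cell is inactive. So the user spends at most about $\beta_sL/(K\sqrt m)$ of this interval at $s$, and the interval contributes only $O(m)$ to the counts. Lemma 1 shows that such information cannot locate a visit more precisely than about $L/\sqrt m$, outside events of probability $e^{-\Omega(m)}$. The posterior probability of $X_t=s$ is then at most about the ratio of these two lengths, which is below $\beta_s$.

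### 4.3 Utility Analysis

**uWIN in the general case.**

**Theorem 2 (Suppression rate of the uWIN).** *For every model in $\mathcal M$ and every $t\in[0,T]$,*
$$\Pr(Y_t=\bot)\le C\sqrt m\sum_{s\in\mathcal X_S}\frac{\mathbf p(s)}{\beta_s}.$$
*In particular, for every model in $\mathcal M_=$,*
$$\mathrm{SR}\le C\sqrt m\,\big(|\mathcal X_S|e^{-\epsilon}+\mathbf p(\mathcal X_S)\big).\tag{3}$$

This is the benchmark (1) times $O(\sqrt m)$. The length of the trace enters $m$ only through a double logarithm.

**Lower bound.** The factor $|\mathcal X_S|$ and the square root of a logarithm are both unavoidable.

**Theorem 3.** *There are absolute constants $c,C>0$ for which the following holds. Suppose that*
$$0<\delta\le c,\quad T\ge\frac1{p_{\min}},\quad|\mathcal X_N|\ge C\ln^3\frac1\delta,\quad \max_sp_s\le c\min\Big\{e^{-\epsilon},\frac1{|\mathcal X_S|}\Big\}.$$
*Then every mechanism that provides $(\epsilon,\delta)$-PULDP for $\mathcal M_=$ has, on some model in $\mathcal M_=$,*
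$$\mathrm{SR}\ge c\min\big\{1,\ |\mathcal X_S|e^{-\epsilon}\sqrt{\ln(1/\delta)}\big\}.$$
*The proof uses only irreducible chains without latent states.*

**Corollary 1 (Optimal suppression rate).** *Assume the conditions of Theorem 3 and $\delta\le\min\{p_{\min},1/d,1/\ln T\}$. Among mechanisms that provide $(\epsilon,\delta)$-PULDP for $\mathcal M_=$, the optimal worst-case suppression rate over $\mathcal M_=$ is*
$$\Theta\big(\min\{1,\ |\mathcal X_S|e^{-\epsilon}\sqrt{\ln(1/\delta)}\}\big),$$
*and the uWIN attains this order.*

Indeed, these conditions give $m=O(\ln(1/\delta))$ and $\mathbf p(\mathcal X_S)\le|\mathcal X_S|e^{-\epsilon}$ in (3).

**uWIN in the low privacy regime.** Take $\epsilon=\ln|\mathcal X|$, the regime singled out in [13]. By (3), almost the whole trace is published when $|\mathcal X_S|/|\mathcal X|+\mathbf p(\mathcal X_S)\ll1/\sqrt m$.

For distribution estimation, let $\tilde{\mathbf p}(x)$ and $\hat{\mathbf p}(x)$ be the fractions of time for which $X_t=x$ and $Y_t=x$, respectively, averaged over users. Since $\hat{\mathbf p}\le\tilde{\mathbf p}$ coordinatewise, we have $\mathbb E\,l_1(\hat{\mathbf p},\tilde{\mathbf p})=\mathrm{SR}$. The expected $l_1$ loss therefore exceeds that of the non-private empirical estimate by at most (3). This additive term does not shrink with the number of users.

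**Summary.** In the regime of Corollary 1, the budget needed to publish all but a small fraction $\eta$ of every trace in expectation is
$$\epsilon=\ln\frac{|\mathcal X_S|}\eta+\frac12\ln\ln\frac1\delta+O(1).$$
The first term is what uRR spends on independent data. The second is the entire additional cost of unknown reversible correlation.

## 5 Discussions

**On pure privacy.** Theorem 3 shows that $\delta$ cannot tend to zero for free when the chain is unknown. When the chain is known, the rare unsafe outputs can be recognized and withheld.

**Proposition 3.** *Suppose that $e^\epsilon p_s\le\frac12$ for all $s$. For each model in $\mathcal M_=$, there is a mechanism that provides $(\epsilon,0)$-PULDP for that model and has*
$$\mathrm{SR}\le C|\mathcal X_S|e^{-\epsilon}\sqrt{\ln(dT/p_{\min})}.$$

**On the clock inequality.** Let $P$ be a symmetric stochastic matrix, let $f,g$ be non-negative unit vectors, and put $a(t)=\langle f,e^{t(P-I)}g\rangle$. Wherever $t>0$ and $a(t)>0$, the simplest case of Lemma 1 gives
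$$a((1+\theta)t)\,a((1-\theta)t)\ge a(t)^{2/(1-\theta^2)}\qquad(|\theta|\le\tfrac12).$$
Letting $\theta\to0$ yields $t^2(\ln a)''(t)\ge2\ln a(t)$. This is the near log-convexity that Sağlam conjectured for continuous-time chains [14, Conjecture 6.1]. Our application needs more, namely two chains whose speeds change in opposite directions and which drive irreversible counters.

The proof borrows three ideas. The first is the splitting of an entropic cost into kinetic and Fisher information terms, from the theory of Schrödinger bridges (see [4]). The second is the $\cosh$ form of this cost for jump processes [12]. The third is the comparison of processes that share a density, as in proofs of thermodynamic uncertainty relations [2, 6].

## 6 Conclusion

We showed that the exact disclosure offered by ULDP is compatible with arbitrarily slow mixing, as long as the trace is stationary and reversible. A single mechanism covers the whole class $\mathcal M$, and its suppression rate is optimal up to a constant in the regime of Corollary 1. Online release, secrets about whole time intervals, and correlation among users remain open.

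## References

[1] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, and Z. Sun. Context-aware local differential privacy. *ICML*, 2020.

[2] A. C. Barato and U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. *Phys. Rev. Lett.*, 114, 2015.

[3] A. Benvenuti and M. Hale. Differential privacy for Markov chain state trajectories. arXiv:2608.08341, 2026.

[4] G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. arXiv:1912.10555.

[5] S. Doudalis, I. Kotsogiannis, S. Haney, A. Machanavajjhala, and S. Mehrotra. One-sided differential privacy. arXiv:1712.05888, 2017.

[6] T. R. Gingrich, J. M. Horowitz, N. Perunov, and J. L. England. Dissipation bounds all steady-state current fluctuations. *Phys. Rev. Lett.*, 116, 2016.

[7] M. Götz, S. Nath, and J. Gehrke. MaskIt: Privately releasing user context streams for personalized mobile applications. *SIGMOD*, 2012.

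[8] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Syst.*, 39, 2014.

[9] N. S. Mangat. An improved randomized response strategy. *J. R. Stat. Soc. B*, 56, 1994.

[10] L. Maßny, R. Bitar, F. Ye, and S. El Rouayheb. Between close enough to reveal and far enough to protect: A new privacy region for correlated data. arXiv:2501.14313, 2025.

[11] C. Meehan and K. Chaudhuri. Location trace privacy under conditional priors. arXiv:2102.11955, 2021.

[12] A. Mielke, M. A. Peletier, and D. R. M. Renger. On the relation between gradient flows and the large-deviation principle, with applications to Markov chains and diffusion. *Potential Anal.*, 41, 2014.

[13] T. Murakami and Y. Kawamoto. Utility-optimized local differential privacy mechanisms for distribution estimation. *USENIX Security*, 2019. arXiv:1807.11317.

[14] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. *FOCS*, 2018. arXiv:1808.06717.

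[15] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. *SIGMOD*, 2017.

[16] N. Wiener. The ergodic theorem. *Duke Math. J.*, 5, 1939.

[17] Y. Xiao and L. Xiong. Protecting locations with differential privacy under temporal correlations. *CCS*, 2015.

[18] F. Ye, H. Cho, and S. El Rouayheb. Mechanisms for hiding sensitive genotypes with information-theoretic privacy. *IEEE Trans. Inf. Theory*, 68, 2022.

[19] F. Ye, Z. Liu, P. Parag, and S. El Rouayheb. Perfect privacy and strong stationary times for Markovian sources. arXiv:2601.16857, 2026.

[20] S.-M. Yoon, H.-Y. Park, S.-H. Nam, and S.-H. Lee. Fundamental limit of discrete distribution estimation under utility-optimized local differential privacy. arXiv:2509.24173, 2025.

## Appendix A: The Clock Inequality

Let $\Omega$ be a finite set with weights $\mu_x>0$ and heights $h(x)\in\{0,\dots,H\}$. For each $\theta\in[-\frac12,\frac12]$, consider a Markov jump process on $\Omega$, run over times $v\in[0,1]$, with the following transitions.

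- *Reversible pairs.* Each pair $e=\{x,y\}$ in a given set has $h(x)=h(y)$, a sign $\sigma_e\in\{\pm1\}$, and numbers $r_{xy},r_{yx}$ with $\mu_xr_{xy}=\mu_yr_{yx}>0$. Its two jump rates are $(1+\sigma_e\theta)r_{xy}$ and $(1+\sigma_e\theta)r_{yx}$.
- *Counting jumps.* Each ordered pair $(x,y)$ in a given set has $h(y)=h(x)+1$, $\mu_x=\mu_y$, and a rate $b^\theta_{xy}(v)>0$.
- *Killing.* The process may be killed. We write $A_x^\theta(v)$ for the killing rate at $x$ plus $\sum_yb^\theta_{xy}(v)$.

All rates are continuous in $v$. We assume that, for some $\kappa\ge0$ and all $v$ and $\theta$,
$$\sum_xb^0_{xy}\le A^0_y,\qquad b^\theta_{xy}b^{-\theta}_{xy}\ge e^{-\kappa\theta^2}(b^0_{xy})^2,\qquad A_x^\theta+A_x^{-\theta}\le(2+\kappa\theta^2)A_x^0.\tag{4}$$

Let $f,g$ be non-negative vectors on $\Omega$. Let $g^\theta_x(v)$ be the expected value of $g$ at time $1$, starting from $x$ at time $v$, where a killed path contributes zero. Put $W(\theta)=\sum_xf_xg_x^\theta(0)$.

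**Lemma 1.** *Suppose that $W(0)>0$, and let*
$$\ell=\tfrac12\ln\sum_x\frac{f_x^2}{\mu_x}+\tfrac12\ln\sum_xg_x^2\mu_x-\ln W(0).$$
*Then, for $|\theta|\le\frac12$,*
$$W(\theta)W(-\theta)\ge W(0)^2\exp\left(-\theta^2\Big[\frac{2\ell}{1-\theta^2}+\kappa(2\ell+3H)\Big]\right).$$

*Proof.* By continuity we may assume $f,g>0$. Write $r^\theta_{xy}$ for the rate of a jump of either kind, and $R^\theta_x$ for the total rate out of $x$, including killing. Let $f(v)$ solve the forward equation for $\theta=0$ with $f(0)=f$. Define
$$\rho_x=\frac{f_x(v)g^0_x(v)}{W(0)},\qquad F_{xy}=\rho_x\,r^0_{xy}\,\frac{g^0_y}{g^0_x}.$$
By the forward and backward equations, $\rho$ is a positive probability vector and $\dot\rho_x=\sum_y(F_{yx}-F_{xy})$. We use this same $\rho$ for every $\theta$.

*Step 1: a lower bound on $\ln W(\theta)$.* Put
$$\psi^\theta_x=\ln\big(g^\theta_x\sqrt{\mu_x/\rho_x}\big),\qquad\Phi^\theta(v)=\sum_x\rho_x\psi^\theta_x,$$
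and
$$B=\tfrac12\sum_x\rho_x(0)\ln\frac{f_x^2}{\mu_x\rho_x(0)}+\tfrac12\sum_x\rho_x(1)\ln\frac{g_x^2\mu_x}{\rho_x(1)}.$$
The second term of $B$ equals $\Phi^\theta(1)$. Jensen's inequality gives $B-\ln W(0)\le\ell$. It also gives
$$\ln W(\theta)\ge\sum_x\rho_x(0)\ln\frac{f_xg_x^\theta(0)}{\rho_x(0)}=B-\int_0^1\dot\Phi^\theta\,dv,\tag{5}$$
with equality at $\theta=0$.

Write $\Delta_{xy}=\psi^\theta_y-\psi^\theta_x$. The backward equation is $\dot g^\theta_x=R_x^\theta g_x^\theta-\sum_yr^\theta_{xy}g^\theta_y$. Together with $\sum_x\dot\rho_x=0$, it gives
$$\dot\Phi^\theta=\sum_{x\to y}\Big(F_{xy}\Delta_{xy}-r^\theta_{xy}\sqrt{\mu_x/\mu_y}\,\sqrt{\rho_x\rho_y}\,e^{\Delta_{xy}}\Big)+\sum_x\rho_xR^\theta_x.\tag{6}$$

*Step 2: bounding the terms of (6).* Let
$$\Psi(a)=\sup_\Delta\,(a\Delta-\cosh\Delta+1)=\int_0^a\operatorname{arsinh}(u)\,du\ge0.$$
For a reversible pair $e=\{x,y\}$, put
$$M_e=2\sqrt{\rho_xr_{xy}\rho_yr_{yx}},\qquad a_e=\frac{F_{xy}-F_{yx}}{M_e},\qquad D_e=\rho_xr_{xy}+\rho_yr_{yx}-M_e\ge0.$$
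With $\chi=1+\sigma_e\theta$, the total contribution of $e$ to (6) is
$$M_e\big(a_e\Delta_{xy}-\chi(\cosh\Delta_{xy}-1)\big)+\chi D_e\ \le\ \chi M_e\Psi(a_e/\chi)+\chi D_e.\tag{7}$$
Equality holds at $\theta=0$, since then $F_{xy}=\frac12M_ee^{\Delta_{xy}}$ and $F_{yx}=\frac12M_ee^{-\Delta_{xy}}$.

For a counting jump, put
$$U_{xy}=\sup_\Delta\big(F_{xy}\Delta-b^0_{xy}\sqrt{\rho_x\rho_y}\,e^\Delta\big).$$
By a shift of $\Delta$, its term in the first sum of (6) is at most
$$U_{xy}+F_{xy}\ln(b^0_{xy}/b^\theta_{xy}).\tag{8}$$
Again equality holds at $\theta=0$, since then $F_{xy}=b^0_{xy}\sqrt{\rho_x\rho_y}\,e^{\Delta_{xy}}$. What remains of (6) is $\bar A^\theta=\sum_x\rho_xA^\theta_x$.

*Step 3: the size of the terms at $\theta=0$.* Let $E=\sum_eM_e\Psi(a_e)$. Let $\bar U$ and $\bar F$ be the sums of $U_{xy}$ and $F_{xy}$ over counting jumps. The equality cases above give
$$\int_0^1\Big(E+\sum_eD_e+\bar U+\bar A^0\Big)dv=B-\ln W(0)\le\ell.$$
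By (4) and the definition of $A_x$,
$$\sum b^0_{xy}\sqrt{\rho_x\rho_y}\le\tfrac12\sum b^0_{xy}(\rho_x+\rho_y)\le\bar A^0.$$
Choosing $\Delta=0$, and then $\Delta=-\ln2$, in the definition of $U_{xy}$ therefore shows that
$$\bar U+\bar A^0\ge\max\{0,\ \tfrac12\bar A^0-\bar F\ln2\}.$$
Also, $\bar F$ is the derivative of $\sum_x\rho_xh(x)$. Hence
$$\int_0^1E\le\ell,\qquad\int_0^1\bar F\le H,\qquad\int_0^1\bar A^0\le2\ell+2H.\tag{9}$$

*Step 4: adding $\theta$ and $-\theta$.* The function $z\mapsto\Psi(\sqrt z)$ vanishes at $0$. It is concave, because $\operatorname{arsinh}(a)/a$ decreases for $a>0$. Therefore
$$(1+\theta)\Psi\Big(\frac a{1+\theta}\Big)+(1-\theta)\Psi\Big(\frac a{1-\theta}\Big)\le2\Psi\Big(\frac a{\sqrt{1-\theta^2}}\Big)\le\frac{2\Psi(a)}{1-\theta^2}.$$
The terms $\chi D_e$ are affine in $\theta$. So (4), (7) and (8) give
$$\dot\Phi^\theta+\dot\Phi^{-\theta}-2\dot\Phi^0\le\frac{2\theta^2}{1-\theta^2}E+\kappa\theta^2(\bar F+\bar A^0).$$
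Integrating and using (5) and (9) proves the lemma. ∎

## Appendix B: Privacy Analysis of the uWIN

Fix a model in $\mathcal M$, a time $t\in[0,T]$, and $s\in\mathcal X_S$. Let $\alpha_j$ be the cell of level $j$ whose center lies in $(t-L_j,t]$, and let $G_j=[t-L_j,t+L_j]$. Direct substitution shows that
$$k_{\alpha_j}\ge\frac1{25L_j}\quad\text{and, if }j<J,\quad k_{\alpha_{j+1}}\ge\frac1{25L_j}\qquad\text{on }G_j.\tag{10}$$
A Poisson variable $N$ with mean $\lambda\ge4m$ satisfies
$$\Pr(N<m)\le\mathbb E\,2^{m-N}=2^me^{-\lambda/2}\le e^{-m}.\tag{11}$$

### B.1 A single level

Call $j$ *admissible* if $j<J$ and $G_j\subseteq[0,T]$. Fix such a $j$, and write $L=L_j$ and $G=G_j$. Call a cell *hidden* if $L_\alpha<L$ and $|c_\alpha-t|\le2L$. Call all other cells *visible*.

Split each count as $N_\alpha=N'_\alpha+N''_\alpha$. Given $Z$, the two parts are independent Poisson variables, whose means are the integrals defining $\lambda_\alpha$ over $G$ and over $[0,T]\setminus G$. Let $N'$ be the vector of the $N'_\alpha$ over visible cells. Put $\Xi=(Z_{t-L},Z_{t+L},N')$, and define the events
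$$\mathsf{Bad}_j=\{\Pr(X_t=s\mid\Xi)>\beta_s\},\qquad\mathsf{Light}_j=\Big\{\int_Gw(X_u)\,du\le100mL\Big\}.$$

**Lemma 2.** *If $K$ is a large enough absolute constant, then $\Pr(X_t=s,\ \mathsf{Light}_j,\ \mathsf{Bad}_j)\le2e^{-m}$.*

*Proof.* All cells below are visible, and no constant depends on $K$.

*Step 1: the kernels.* For $u\in G$ we have $L_\alpha^2+(u-c_\alpha)^2\ge L^2$. Consequently, on $G$,
$$k_\alpha\le1/L,\qquad|(\ln k_\alpha)'|\le4/L,\qquad|(\ln k_\alpha)''|\le4/L^2.\tag{12}$$

Let $\omega_\alpha=L\max_Gk_\alpha\le1$, and let $r_\alpha=\operatorname{dist}(c_\alpha,G)/L_\alpha$. Then $\sqrt{\omega_\alpha}=\sqrt{L/L_\alpha}\,/(1+r_\alpha^2)$.

The level with $L_\alpha=2^iL$, $i\ge0$, contributes $O(2^{-i/2})$ to $\sum_\alpha\sqrt{\omega_\alpha}$. On the level with $L_\alpha=2^{-i}L$, $i\ge1$, every visible cell has $r_\alpha\ge2^i$. So that level contributes $O(2^{i/2}2^{-i})$. Thus $\sum_\alpha\sqrt{\omega_\alpha}\le C$.

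*Step 2: few count vectors matter.* Put $\gamma_\alpha=1+\frac12\ln(1/\omega_\alpha)\ge1$. On $\mathsf{Light}_j$, the conditional mean of $N'_\alpha$ is at most $100m\omega_\alpha$. So, on that event,
$$\mathbb E\big[e^{\sum_\alpha\gamma_\alpha N'_\alpha}\mid Z\big]\le\exp\Big(100e\,m\sum_\alpha\sqrt{\omega_\alpha}\Big).$$
Let $\mathcal N$ be the set of non-negative integer vectors $n$ with $\sum_\alpha\gamma_\alpha n_\alpha\le C_1m$. For a suitable constant $C_1$, Markov's inequality gives $\Pr(\mathsf{Light}_j,\ N'\notin\mathcal N)\le e^{-m}$. Moreover,
$$|\mathcal N|\le e^{C_1m}\prod_\alpha(1-e^{-\gamma_\alpha})^{-1}\le e^{C_2m}.$$

Fix $n\in\mathcal N$, so that $|n|=\sum_\alpha n_\alpha\le C_1m$. The event $\mathsf B=\mathsf{Bad}_j\cap\{N'=n\}$ has the form $\{(Z_{t-L},Z_{t+L})\in\mathcal D,\ N'=n\}$ for some $\mathcal D\subseteq\mathcal Z^2$. Define
$$W(\theta)=\Pr(\mathsf B,\ X_{t+\theta L}=s)\qquad(|\theta|\le1).$$
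Summing over $n$, it suffices to prove that $W(0)\le e^{-(C_2+1)m}$. Suppose that this fails. By the definition of $\mathsf{Bad}_j$, we also have $W(0)>\beta_s\Pr(\mathsf B)$.

*Step 3: the visit can be moved.* Let $|\theta|\le\frac12$. Explore the path outward from time $t+\theta L$ along
$$u^\pm(v)=t+\theta(1-v)L\pm vL,\qquad0\le v\le1.$$
By reversibility, given $Z_{t+\theta L}$, the processes $Z_{u^-(v)}$ and $Z_{u^+(v)}$ are independent copies of the chain. Their speeds are $(1+\theta)L$ and $(1-\theta)L$, and they end at $Z_{t-L}$ and $Z_{t+L}$.

Generate $N'$ during the exploration. When the copies are at $z$ and $z'$, coordinate $\alpha$ increases at rate
$$(1+\theta)L\,w(\varphi(z))\,k_\alpha(u^-)+(1-\theta)L\,w(\varphi(z'))\,k_\alpha(u^+).\tag{13}$$
Kill the process as soon as some coordinate exceeds $n_\alpha$.

This is a process as in Appendix A. Its states are the triples $(z,z',\nu)$ with $0\le\nu\le n$, its weights are $\pi(z)\pi(z')$, and its heights are $|\nu|$. We check (4).

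- The rates (13) do not depend on $\nu$, and $A^\theta$ is their sum over all visible cells. This gives the first condition.
- Each of the two terms in (13) is either zero for all $\theta$ or positive. In the second case, by (12), the first two $\theta$-derivatives of its logarithm are at most $6$ and $8$ in absolute value. So each term satisfies inequalities of the second and third form in (4), with an absolute constant $\kappa$. Both forms are preserved under sums, the product form by the Cauchy–Schwarz inequality.

Let $f=\pi(z)$ at the states $(z,z,0)$ with $\varphi(z)=s$, and $f=0$ elsewhere. Let $g$ be the indicator of $\mathcal D\times\{n\}$. The function $W$ in Lemma 1 is then the one defined above.

We have $\sum f^2/\mu\le d\le e^m$ and $\sum g^2\mu\le1$. Hence $\ell\le(C_2+2)m$, and $H\le C_1m$. Lemma 1 gives $W(\theta)+W(-\theta)\ge2W(0)e^{-Cm\theta^2}$. Integrating over $0\le\theta\le1/(2\sqrt m)$, we get
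$$\int_{-1}^1W(\theta)\,d\theta\ge\frac{c\,W(0)}{\sqrt m}.\tag{14}$$

*Step 4: the time spent at $s$ is short.* Let $O$ be the time spent at $s$ during $G$. The left side of (14) equals $\mathbb E[O\,\mathbf 1_{\mathsf B}]/L$.

Let $\Lambda$ be the mean of $N'_{\alpha_j}$ given $Z$. By (10), $\Lambda\ge w(s)O/(25L)$. Since $\mathbb E[e^{\Lambda/2}2^{-N'_{\alpha_j}}]=1$, Jensen's inequality on $\mathsf B$ gives
$$\tfrac12\mathbb E[\Lambda\mid\mathsf B]\le|n|\ln2+\ln\frac1{\Pr(\mathsf B)}\le Cm.$$
Therefore
$$\int_{-1}^1W(\theta)\,d\theta\le\frac{Cm\Pr(\mathsf B)}{w(s)}=\frac{C\beta_s\Pr(\mathsf B)}{K\sqrt m}<\frac{C\,W(0)}{K\sqrt m}.$$
For large $K$ this contradicts (14). ∎

### B.2 Proof of Theorem 1

The first property in Definition 1 holds by construction. For the second, let $j^*$ be the largest $j$ for which $\alpha_j$ is active.

*The level $j^*$ exists with high probability.* Given $X_t=s$, condition (M3) and reversibility imply that $X=s$ throughout $G_0$, except with probability $2L_0=\delta/4$. The interval $G_0\cap[0,T]$ has length at least $L_0$. So in that case $\lambda_{\alpha_0}\ge w(s)/25\ge4m$ by (10). By (11),
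$$\Pr(X_t=s,\ j^*\text{ does not exist})\le\mathbf p(s)\delta/4+e^{-m}.\tag{15}$$

*Its interval is light.* If $j^*=j$ and $Y\ne\boldsymbol\bot$, then $I_{\alpha_j}\subset(0,T)$, so $j$ is admissible. For admissible $j$, the failure of $\mathsf{Light}_j$ implies $\lambda_{\alpha_{j+1}}\ge4m$ by (10). But $\alpha_{j+1}$ is inactive when $j^*=j$. By (11) and Lemma 2,
$$\Pr(X_t=s,\ j^*=j,\ \mathsf{Bad}_j)\le3e^{-m}.\tag{16}$$

*The output adds nothing to $\Xi$.* For admissible $j$, let $V_j$ consist of $\Xi$, the path $Z$ outside $G_j$, the counts $N''_\alpha$ of visible cells, and the coin. By the Markov property, $\Pr(X_t=s\mid V_j)=\Pr(X_t=s\mid\Xi)$.

All cells of level at least $j$ are visible, so $V_j$ determines whether $j^*=j$. On that event, the active window $I_{\alpha_j}$ contains $G_j$. It also contains the window of each hidden cell, because such a window has radius at most $3L_j$ and its center is within $3L_j$ of $c_{\alpha_j}$. So on that event $V_j$ determines $Y$.

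Let $\mathcal E$ be a set of outputs that does not contain $\boldsymbol\bot$. The event $\mathsf E_j=\{Y\in\mathcal E,\ j^*=j\}\setminus\mathsf{Bad}_j$ is determined by $V_j$. On it, the posterior probability of $X_t=s$ is at most $\beta_s$. Hence
$$\Pr(\mathsf E_j,\ X_t=s)\le\frac{\beta_s}{1-\beta_s}\Pr(\mathsf E_j,\ X_t\ne s).$$
The events $\mathsf E_j$ are disjoint. Summing over admissible $j$ and adding (15) and (16), we obtain
$$\Pr(Y\in\mathcal E,\ X_t=s)\le\frac{\beta_s}{1-\beta_s}\Pr(Y\in\mathcal E,\ X_t\ne s)+\frac{\mathbf p(s)\delta}4+(3J+1)e^{-m}.$$
By the choice of $m$, the last two terms total at most $\delta\,\mathbf p(s)$. By (M1), $\beta_s/(1-\beta_s)\le e^\epsilon\mathbf p(s)/(1-\mathbf p(s))$. Dividing by $\mathbf p(s)$ gives (2) for $\mathcal E$.

Finally, the coin ensures that
$$\Pr(Y=\boldsymbol\bot\mid X_t=s)\le1\le e^\epsilon\Pr(Y=\boldsymbol\bot\mid X_t\ne s).$$
Adding this inequality gives (2) for sets that contain $\boldsymbol\bot$. ∎

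## Appendix C: Suppression Rate of the uWIN

We use the maximal ergodic inequality [16]: a non-negative, measurable, stationary process $(U_u)$ satisfies
$$\Pr\Big(\sup_{r>0}\frac1r\int_0^rU_u\,du>\lambda\Big)\le\frac{\mathbb EU_0}\lambda\qquad(\lambda>0).$$

*Proof of Theorem 2.* Put $\Sigma=\sum_s\mathbf p(s)/\beta_s$, so that $\mathbb E\,w(X_0)=Km^{3/2}\Sigma$. Let
$$M_t=\sup_{r>0}\frac1{2r}\int_{t-r}^{t+r}w(\varphi(Z_u))\,du.$$
Applying the maximal inequality in both time directions gives $\Pr(M_t>\lambda)\le2Km^{3/2}\Sigma/\lambda$.

If $t\in I_\alpha$, then $k_\alpha(u)\le CL_\alpha^3/(L_\alpha^2+(u-t)^2)^2$. The right side is a decreasing function of $|u-t|$ whose integral is an absolute constant. Hence $\lambda_\alpha\le CM_t$.

So, except with probability $C\sqrt m\,\Sigma$, every cell whose window contains $t$ has $\lambda_\alpha\le m/8$. Such a cell is active with probability at most $(e/8)^m\le e^{-m}$. At most $13(J+1)$ windows contain $t$, and $13(J+1)e^{-m}\le2p_{\min}\le2\Sigma$. Thus $t$ lies in an active window with probability at most $C\sqrt m\,\Sigma$.

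Apply this bound at the times $t$, $0$ and $T$. It follows that
$$\Pr(Y_t=\bot)\le C\sqrt m\,\Sigma+e^{-\epsilon}+\mathbf p(\mathcal X_S).$$
We have $\beta_s\le1$ and $p_s/\beta_s=p_s+(1-p_s)e^{-\epsilon}\ge e^{-\epsilon}$. So each of the last two terms is at most $\Sigma$. The formula for $p_s/\beta_s$ also gives (3). ∎

## Appendix D: The Lower Bound

We prove Theorem 3. We construct one model in which the user wanders at random. Its typical traces are also traces of rare journeys in other reversible models, in which the visited values tell the time. A mechanism that does not know the model must blank them.

Rescale time so that the trace lives on $[0,1]$. Condition (M3) then allows exit rates up to $T$. Let $n\ge1$ be an integer and $c_1>0$ a small constant, both chosen below. Put
$$h=3n+2,\qquad g=64n^2,\qquad\gamma=\frac{3^{-h}}{16},\qquad\eta=\min\Big\{\frac1{|\mathcal X_S|},\ c_1\sqrt n\,e^{-\epsilon}\Big\},\qquad D_s=\frac{p_s}\eta.$$
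Fix $V\subset\mathcal X_N$ of size $2hg$, and one further value $o\in\mathcal X_N$. If the constant in the theorem is at most $\min\{c_1,\frac12\}$, then $\bar p=\sum_sp_s\le\frac12$ and $1/T\le D_s\le1$.

**Reference traces.** For $s\in\mathcal X_S$, generate a trace as follows. Choose $\tau$ uniformly in $[\frac14,\frac12]$ and $\xi$ uniformly in $[D_s/8,D_s/4]$. Set $X=s$ on $[\tau,\tau+\xi)$. Cut the rest of $[0,1]$ at the points of a Poisson process of rate $n$, and give each piece an independent uniform value in $V$.

Let $\nu_s$ be the law of this trace restricted, without normalization, to the following event:

1. for all $u\in[0,\tau]$, the number of cuts in $(\tau-u,\tau)$ is within $2\sqrt n$ of $nu$;
2. there are at most $3n$ cuts after $\tau+\xi$;
3. the values of the pieces are distinct.

The first condition fails with probability at most $\frac18$, by Kolmogorov's inequality. The second fails with probability at most $\frac14$, by Markov's inequality. When both hold, there are at most $3n$ cuts on each side and at most $8n$ pieces. The third then fails with probability at most $32n^2/|V|\le\frac18$. So $\nu_s$ has mass at least $\frac12$.

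With respect to Lebesgue measure on the jump times, a retained trace with $q$ pieces has density
$$\frac{32}{D_s}\,n^{q-2}e^{-n(1-\xi)}|V|^{-q}.\tag{17}$$

**The wandering model.** Let $P_0$ be the chain on $V\cup\mathcal X_S$ with rates
$$R(v,v')=\frac n{|V|},\qquad R(v,s)=\frac\eta{1-\bar p},\qquad R(s,v)=\frac1{D_s|V|},$$
for distinct $v,v'\in V$ and $s\in\mathcal X_S$. It is reversible with $\pi(s)=p_s$ and $\pi(v)=(1-\bar p)/|V|$, so it lies in $\mathcal M_=$.

The total rate from $v$ into $\mathcal X_S$ is at most $2$. So the density of a retained trace under $P_0$ is at least $\eta e^{-2}e^{-1/4}/32$ times (17). The measures $\nu_s$ are mutually singular, and hence
$$P_0\ge c\,\eta\sum_s\nu_s.\tag{18}$$

**The clock models.** Fix $s$. Let $\sigma$ be a partition of $V$ into layers $V_{\pm1},\dots,V_{\pm h}$ of size $g$. A value in $V_{\pm i}$ has *depth* $i$, and we put $V_0=\{s\}$. Define a chain $P_\sigma$ as follows, where a jump into a layer lands on a uniform element of it.

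- From depth $i\ge1$, move one layer inward at rate $n/4$. If $i<h$, also move one layer outward at rate $3n/4$.
- From $s$, move to each of $V_1$ and $V_{-1}$ at rate $\gamma/D_s$, and to $o$ at rate $(1-2\gamma)/D_s$.
- From any other sensitive value, move to $o$ at rate $1$.

Give each sensitive value $s'$ mass $p_{s'}$. Give each layer of depth $i$ mass $4\eta\gamma3^{i-1}/n$, spread uniformly. The layers have total mass at most $\frac14$, so the remaining mass, which we give to $o$, is at least $\frac14$. Define the rates out of $o$ by detailed balance. Then $P_\sigma\in\mathcal M_=$, and the rate from $o$ to $s$ is at most $4$.

Call a retained trace *good for $\sigma$* if both of the following hold.

- Read backward from $\tau$, its layers form a nearest-neighbor walk that starts in $V_{-1}$ and stays in the negative layers. For every $i$, its depth after $i$ steps is within $3\sqrt n$ of $1+i/2$.
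- Read forward from $\tau+\xi$, its layers form a nearest-neighbor walk that starts in $V_1$ and stays in the positive layers.

Neither walk reaches depth $h$. Using reversibility to read the left part backward, the $P_\sigma$-density of a good trace is
$$\frac{\eta\gamma^2}{D_s}\,e^{-\xi/D_s}\,n^{q-2}e^{-n(1-\xi)}g^{-q}\,\Big(\frac34\Big)^{\#\text{outward steps}}\Big(\frac14\Big)^{\#\text{inward steps}}.$$

Now let $\sigma$ be uniformly random. The $q$ distinct values fall in any prescribed layers with probability at least $\prod_{i=0}^{q-1}\frac{g-i}{|V|}\ge\frac12(g/|V|)^q$.

A walk from depth $1$ that steps outward with probability $\frac34$ ever reaches depth $0$ with probability $\frac13$. By Kolmogorov's inequality, it violates the $3\sqrt n$ bound within $3n$ steps with probability at most $\frac14$. So the step weights of the good pairs of walks sum to at least $(\frac23-\frac14)\cdot\frac23\ge\frac14$. Comparing with (17), we find
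$$\mathbb E_\sigma\big[P_\sigma\text{ restricted to the traces good for }\sigma\big]\ge c\,\eta\gamma^2\,\nu_s.\tag{19}$$

**Crossings are rare.** Fix $a\in[0,\frac14)$ and put $b=a+\frac34$. Let $\mathsf F$ be the event that $X_a$ is in a negative layer and $X_b$ is in a positive layer. This requires a jump from $V_{-1}$ to $s$, and later a jump from $s$ to $V_1$.

The expected number of jumps of the first kind in $[0,1]$ is $\eta\gamma$. Starting from $s$, let $N$ be the expected number of exits from $s$ in unit time. Each exit but the first follows a return from $o$ or from the layers. So $N\le1+4+2\gamma N$, and $N\le6$. The expected number of exits to $V_1$ is $\gamma N$. By the strong Markov property,
$$P_\sigma(\mathsf F)\le6\eta\gamma^2.\tag{20}$$

**The attack.** For a value $x$ of depth $i$, define the interval
$$I(x)=\Big[a+\frac{2i}n-\frac{10}{\sqrt n},\ \ a+\frac{2i}n+\frac{10}{\sqrt n}+\frac{D_s}4\Big].$$
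On a good trace, the depth of $X_a$ is within $5\sqrt n$ of $n(\tau-a)/2$. So the whole visit to $s$ lies in $I(X_a)$.

Let $\mathcal E_t$ be the set of outputs $y$ such that $y_a$ is in a negative layer, $y_b$ is in a positive layer, and $t\in I(y_a)$. Under $P_\sigma$, inequality (2) gives
$$\Pr(Y\in\mathcal E_t,\ X_t=s)\le2e^\epsilon p_s\Pr(Y\in\mathcal E_t)+\delta p_s.$$
Integrate this over $t\in[0,1]$ and average over $\sigma$. Let
$$r=\int\Pr(Y_a\ne\bot,\ Y_b\ne\bot\mid X)\,d\nu_s(X).$$
This number does not depend on $\sigma$, because the mechanism does not.

By (19), the left side becomes at least $c\eta\gamma^2(D_s/8)r=cp_s\gamma^2r/8$. Since $Y\in\mathcal E_t$ implies $\mathsf F$, (20) bounds the right side by
$$12e^\epsilon p_s\eta\gamma^2\Big(\frac{20}{\sqrt n}+\frac{D_s}4\Big)+\delta p_s.$$
Hence, for an absolute constant $C_0$,
$$r\le C_0\big(c_1+e^\epsilon p_s+\delta/\gamma^2\big).$$

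Choose $c_1=1/(12C_0)$, and let $n$ be the largest integer with $\delta/\gamma^2\le c_1$. For suitable constants in the theorem, $e^\epsilon p_s\le c_1$, $n\ge1$, $n=\Theta(\ln(1/\delta))$, and $\mathcal X_N$ has room for $V\cup\{o\}$. Then $r\le\frac14$.

**Conclusion.** Since $\nu_s$ has mass at least $\frac12$, at least one of the times $a$ and $a+\frac34$ is blank with $\nu_s$-mass at least $\frac14$. Integrating over $a\in[0,\frac14)$, the integral of the expected blank length against $\nu_s$ is at least $\frac1{16}$.

This holds for every $s$. By (18), the suppression rate under $P_0$ is at least $c|\mathcal X_S|\eta$, as claimed. ∎

## Appendix E: Proofs of the Propositions

*Proof of Proposition 1.* Let $\mathbf p(s)>0$. If $\mathbf p(s)=1$, then $\mathrm{SR}=1$. Otherwise take $\mathcal E=\{y:y_t\ne\bot\}$. This set has probability zero given $X_t=s$. By the exchanged inequality, it has probability at most $\delta$ given $X_t\ne s$. ∎

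*Proof of Proposition 2.* Write $p=p_s$, $\zeta=\sqrt\delta$, and $D=pT/(4(1-p))$, so that $1\le D\le T/4$. Consider the directed cycle $s\to1\to\dots\to k\to s$. The mean holding time is $D$ at $s$ and $T/(4k)$ elsewhere. Its stationary distribution gives $s$ probability $p$.

Fix $a\le T/2$. For $x\ne s$, let $\tau(x)\le3T/4$ be the mean time of the next arrival at $s$, given $X_a=x$. Let $t(x)\le T$ be the multiple of $\zeta D$ in $[\tau(x)+\zeta D,\ \tau(x)+2\zeta D)$.

The arrival time has variance at most $T^2/(16k)$. The visit is shorter than $3\zeta D$ with probability at most $3\zeta$. So, as $k\to\infty$,
$$\Pr(X_a\ne s,\ X_{t(X_a)}\ne s)\le3\zeta+o(1).$$

The function $t(\cdot)$ takes at most $4/(\zeta p)+1$ values. For each such value $t$, apply (2) to the set $\{y:y_a\ne\bot,\ t(y_a)=t\}$, and sum. Since $e^\epsilon p/(1-p)\le1$, we get
$$\Pr(Y_a\ne\bot)\le2\big(3\zeta+o(1)\big)+\Big(\frac4{\zeta p}+1\Big)\delta p\le11\sqrt\delta$$
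for large $k$, uniformly in $a$. For $a>T/2$, use the same argument with time reversed. ∎

*Proof of Proposition 3.* If $\epsilon<\ln8$, always output $\boldsymbol\bot$. Otherwise let $N=\lceil T^2/p_{\min}\rceil$, and run the uWIN with parameters $\epsilon-\ln8$ and $\delta'=p_{\min}/N$. Then $m=O(\ln(dT/p_{\min}))$.

Keep $\beta_s$ as defined for $\epsilon$. Since $e^\epsilon p_s/(1-p_s)\le2\beta_s$ under our assumption, Theorem 1 gives, for all $t$ and $\mathcal E$,
$$\Pr(Y\in\mathcal E,\ X_t=s)\le\frac{\beta_s}4\Pr(Y\in\mathcal E)+\delta'p_s.\tag{21}$$

Fix a regular conditional distribution of $X$ given $Y$. Let $\mathcal B_s$ be the set of outputs $y\ne\boldsymbol\bot$ such that $\Pr(X_t=s\mid Y=y)>\beta_s$ for some $t$. By right-continuity, such a time $t(y)$ can be chosen measurably among the rationals and $T$. Then
$$\Pr(Y\in\mathcal B_s,\ X_{t(Y)}=s)\ge\beta_s\Pr(Y\in\mathcal B_s).$$

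Divide $[0,T]$ into $N$ equal intervals. If $X_{t(Y)}=s$, then either $X=s$ at an endpoint of the interval containing $t(Y)$, or a visit to $s$ of length at most $T/N$ starts in $[0,T]$. By stationarity and (M3), visits start at rate at most $p_s$. So the second event has probability at most $p_sT^2/N$.

For each interval, apply (21) at both endpoints to the set of $y\in\mathcal B_s$ whose time $t(y)$ lies in that interval. Summing gives
$$\beta_s\Pr(Y\in\mathcal B_s)\le\frac{\beta_s}2\Pr(Y\in\mathcal B_s)+2N\delta'p_s+\frac{p_sT^2}N.$$
As $\beta_s\ge p_s$, it follows that $\Pr(Y\in\mathcal B_s)\le6p_{\min}\le3e^{-\epsilon}$.

Replace every output in $\bigcup_s\mathcal B_s$ by $\boldsymbol\bot$. Every remaining output other than $\boldsymbol\bot$ has posterior at most $\beta_s$ for all $t$ and $s$. The output $\boldsymbol\bot$ has probability at least $e^{-\epsilon}$ for every input. So (2) holds with $\delta=0$.

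The replacement adds at most $3|\mathcal X_S|e^{-\epsilon}$ to the suppression rate. Together with (3) and $\mathbf p(\mathcal X_S)\le|\mathcal X_S|e^{-\epsilon}$, this gives the claimed bound. ∎
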